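# The Complexity of Second-Order Optimality Conditions in Generalized Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rückmann and Shapiro derived second-order optimality conditions for generalized semi-infinite programs that need no local reduction to finitely many constraints. We determine the cost of checking them for rational data. With finitely many active indices, unique lower level multipliers and lower level second-order sufficiency, their necessary and their sufficient condition are both complete for $\forall\mathbb R^{\rm NP}$, a class containing $\Pi_2^p$ and $\forall\mathbb R$. Suppose that the upper level multiplier is unique too, and that $r$ multipliers of active inequalities vanish. Then the conditions can be checked in time $2^{O(r^2)}$ times a polynomial, and under the Exponential Time Hypothesis the exponent cannot be $o(r^2)$. Under the assumptions of the reduction approach the latter task is in coNP, with exponent $O(r)$. The lower bounds hold for quadratic data with a cube as index set, and for every criterion that separates quadratic growth from nonoptimality. For manifolds of active indices and polynomial data of sufficiently large fixed degree, the sufficient condition is $\forall\exists\mathbb R$-complete.

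**Mathematics Subject Classifications (2020):** 90C34, 90C46, 90C60, 68Q17.

**Key words:** generalized semi-infinite programming, second-order optimality conditions, reduction approach, existential theory of the reals, Exponential Time Hypothesis.

## 1. Introduction

We study the *generalized semi-infinite optimization problem*

$$\text{Minimize } f(x)\ \text{ subject to }\ x\in S:=\{x\in\mathbb R^n\mid g(x,y)\le 0\ \text{ for all } y\in Y(x)\},\tag{1.1}$$

whose index set is described by finitely many constraints,

$$Y(x):=\{y\in\mathbb R^k\mid h_i(x,y)=0,\ i\in\mathcal E,\quad h_j(x,y)\le0,\ j\in\mathcal I\}.$$

The *lower level problem* is to maximize $g(x,\cdot)$ over $Y(x)$.

The classical second-order theory of (1.1) uses the *reduction approach* [7]. Linear independence and the strong second-order sufficient condition (SSOSC) at the lower level allow $S$ to be described locally by finitely many constraints. Rückmann and Shapiro [18] obtained no-gap conditions assuming definiteness of the lower level Hessian only on the critical cone. Their Example 5.1 rests on the form $(y_1+y_2)^2$, which is definite on a quadrant but not on the plane. They stop at unique lower level multipliers, partly because more general conditions become too complicated.

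Our aim is to find out how complicated their own conditions are, and whether simpler ones could do the same work. The table gives the answer for finitely many active indices and unique multipliers at both levels. Here $r$ counts the vanishing multipliers of active inequalities. Polynomial factors are omitted, and the lower bounds on time assume the Exponential Time Hypothesis (ETH).

| Lower level assumption | Complete for | Time |
|---|---|---|
| (SSOSC) | coNP | $2^{\Theta(r)}$ |
| Definiteness on the critical cone, as in [18] | $\forall\mathbb R^{\rm NP}$ | $2^{\Theta(r^2)}$ |

The first line is essentially the complexity of copositivity and is included for comparison. The second line is our main result. Its lower bounds come from instances in which the given point either has quadratic growth or is not a local minimizer. Hence no reformulation of the conditions can avoid them.

Section 2 collects two facts on parametric quadratic programs. Section 3 states the assumptions, the optimality conditions and the results that we quote. Section 4 establishes the table and also treats the second setting of [18], where the active indices form a manifold. Section 5 gives two examples that need no complexity hypothesis.

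Second-order conditions related to those of [18] have since been developed for bilevel and minimax problems [11, 12, 13]. The hardness results for local optimality that are closest to ours concern quadratic programs [16] and linear bilevel programs [23], and give hardness for the first level of the polynomial hierarchy. Hardness for higher levels is known for the *global* solution of multilevel and polynomial bilevel programs [4, 10]. Here it arises for a local question, at a point with a single, known active index. Real complexity classes with Boolean oracles are studied in [6]. We know of no earlier optimization problem shown to be complete for $\forall\mathbb R^{\rm NP}$. Borrowed techniques are credited where they are used.

## 2. General Discussion of Parametric Quadratic Programs

Let $q(d,\zeta)$ be a quadratic form on $\mathbb R^n\times\mathbb R^k$, with $q(0,\zeta)=\zeta^TH\zeta$. Consider

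$$\xi(d):=\sup_{\zeta\in Z_d}q(d,\zeta),\qquad Z_d:=\{\zeta\mid A\zeta+A'd=0,\ E\zeta+E'd\le0\},\tag{2.1}$$

where $E$ has $r$ rows and all data are rational. We assume that

$$A\text{ has full row rank},\qquad Z_d\ne\emptyset\ \text{ for all } d,\qquad \zeta^TH\zeta<0\ \text{ on } Z_0\setminus\{0\}.\tag{2.2}$$

Call $J\subset\{1,\dots,r\}$ *regular* if the rows of $A$ and $E_J$ are linearly independent and $H$ is negative definite on their common kernel. For such $J$, turn the inequalities in $J$ into equations and delete the others. The resulting problem has a unique maximizer $\zeta_J(d)$ and unique multipliers $\mu_J(d)$ for the rows in $J$. Both are linear in $d$. We choose signs so that $\mu_J(d)\ge0$ is the Karush–Kuhn–Tucker (KKT) sign condition, and put

$$Q_J(d):=q(d,\zeta_J(d)),\qquad K_J:=\{d\mid\zeta_J(d)\in Z_d\},\qquad K_J^+:=\{d\in K_J\mid\mu_J(d)\ge0\}.$$

Given $J$, one can test regularity and compute these objects in polynomial time. The next proposition uses standard active set arguments (cf. [22]).

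PROPOSITION 2.1. *Suppose that* (2.2) *holds.*

(i) *We have $\xi(d)=\max\{Q_J(d)\mid J\text{ regular},\ d\in K_J\}$ for all $d$.*

(ii) *If $H$ is negative definite on $\ker A$, then the cones $K_J^+$ cover $\mathbb R^n$, and $\xi=Q_J$ on $K_J^+$.*

(iii) *One can compute in polynomial time a quadratic form $Q$ and a matrix $R$ with at most $2r$ rows such that $\xi(d)-Q(d)$ depends only on $Rd$.*

*Proof.* (i) The upper level sets of $q(d,\cdot)$ in $Z_d$ are bounded. Otherwise a normalized limit would give a nonzero $\zeta\in Z_0$ with $\zeta^TH\zeta\ge0$. So the supremum is attained.

Take a maximizer $\zeta$ with as many active inequalities as possible. Let $V$ be the common kernel of $A$ and the active rows of $E$. Then $\nabla_\zeta q(d,\zeta)\perp V$, and $H$ is negative semidefinite on $V$. Suppose that $\eta^TH\eta=0$ for a nonzero $\eta\in V$. Then $q(d,\cdot)$ is constant on $\zeta+\mathbb R\eta$. Since $\eta\notin Z_0$, moving along $\eta$ reaches a maximizer with a further active inequality, a contradiction.

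Thus $H$ is negative definite on $V$. Extend the rows of $A$ by active rows of $E$ to a basis of $V^\perp$. This gives a regular $J$ with $\zeta=\zeta_J(d)$. Conversely, $Q_J\le\xi$ on $K_J$ by feasibility.

(ii) A maximizer is a KKT point. By Carathéodory's theorem its inequality multipliers can be supported on a set $J$ for which the rows of $A$ and $E_J$ are independent. Then $J$ is regular and $d\in K_J^+$. By concavity, every KKT point is a maximizer.

(iii) A substitution that is linear in $(d,\zeta)$ eliminates the equations. After it, $H$ is negative definite on $\ker E$, and the component of $\zeta$ in $\ker E$ is unconstrained. Maximizing over that component leaves

$$\xi(d)=Q(d)+\sup\{\eta^T\tilde H\eta+2\eta^T\tilde Gd\mid \tilde E\eta+\tilde E'd\le0\},$$

where $\eta$ has at most $r$ coordinates. Let $R$ consist of the rows of $\tilde G$ and $\tilde E'$. □

For a graph $\Gamma$ on $\{1,\dots,k\}$ with adjacency matrix $A_\Gamma$, put

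$$W_\Gamma:=\{\zeta\in\mathbb R^k_+\mid\zeta_i\zeta_j=0\text{ for every edge }ij\}.$$

A symmetric matrix $M$ is *strictly copositive* if $\zeta^TM\zeta>0$ for all nonzero $\zeta\ge0$. The following proof is the shifting argument of Motzkin and Straus [15].

PROPOSITION 2.2. *Let $N$ be a matrix with $N\zeta\neq0$ for all nonzero $\zeta\in W_\Gamma$. Let $K>0$ satisfy $2K\ge\|N(e_i-e_j)\|^2$ for every edge $ij$. Then $M:=N^TN+KA_\Gamma$ is strictly copositive, and for every $b$,*

$$\max_{\zeta\ge0}\{2b^TN\zeta-\zeta^TM\zeta\}=\|b\|^2-\operatorname{dist}(b,NW_\Gamma)^2.\tag{2.3}$$

*In particular, with $T$ ranging over the independent sets of $\Gamma$,*

$$\max_{\zeta\ge0}\{2b^T\zeta-\zeta^T(I+A_\Gamma)\zeta\}=\max_T\sum_{i\in T}\max\{b_i,0\}^2.\tag{2.4}$$

*Proof.* If $\zeta\ge0$ and $\zeta^TM\zeta\le0$, then $\zeta\in W_\Gamma$ and $N\zeta=0$, so $\zeta=0$. Hence $M$ is strictly copositive and the maximum is attained.

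Take a maximizer $\zeta$ of minimal support, and suppose that its support contains an edge $ij$. Since $(e_i-e_j)^TM(e_i-e_j)\le0$, the objective is convex on the segment $\zeta+t(e_i-e_j)$, $-\zeta_i\le t\le\zeta_j$. One endpoint is then a maximizer with smaller support. Therefore $\zeta\in W_\Gamma$. On $W_\Gamma$ the objective equals $\|b\|^2-\|b-N\zeta\|^2$, which gives (2.3). For (2.4) take $N=I$ and $K=1$. □

## 3. Assumptions

Let $x_0\in S$, and suppose that the active index set $Y_0:=\{y\in Y(x_0)\mid g(x_0,y)=0\}$ is nonempty. Let $L(x,y,\alpha):=g(x,y)-\sum_i\alpha_ih_i(x,y)$. We number the assumptions as in [18].

(A1) The functions $f$, $g$ and $h_i$ are of class $C^2$.

(A2) For $x$ near $x_0$, the sets $Y(x)$ are nonempty and lie in a fixed bounded set.

(A3) $Y_0=\{y_1,\dots,y_m\}$.

(A4) The lower level problem has exactly one multiplier vector $\alpha_\ell$ at each $y_\ell$.

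Let $I_+^\ell$ and $I_0^\ell$ be the sets of inequalities active at $y_\ell$ with positive and with zero multiplier. Define $\xi_\ell(d)$ by (2.1), where $q$ is the Hessian form of $L(\cdot,\cdot,\alpha_\ell)$ at $(x_0,y_\ell)$, and $Z_d$ is given by

$$\nabla h_i(x_0,y_\ell)^T(d,\zeta)=0,\ \ i\in\mathcal E\cup I_+^\ell,\qquad \nabla h_j(x_0,y_\ell)^T(d,\zeta)\le0,\ \ j\in I_0^\ell.$$

(A5) For each $\ell$, $\zeta^T\nabla^2_{yy}L(x_0,y_\ell,\alpha_\ell)\zeta<0$ on the corresponding set $Z_0\setminus\{0\}$.

Assumptions (A4) and (A5) imply (2.2), see [18, Sections 3 and 4]. The stronger condition (SSOSC) is the hypothesis of Proposition 2.1(ii), required for each $\ell$.

Put $a_0:=\nabla f(x_0)$, $a_\ell:=\nabla_xL(x_0,y_\ell,\alpha_\ell)$, and

$$\Lambda^*:=\Big\{\lambda\in\mathbb R_+^{m+1}\ \Big|\ \sum_{\ell=0}^m\lambda_\ell=1,\ \sum_{\ell=0}^m\lambda_\ell a_\ell=0\Big\},\qquad C:=\{d\mid a_\ell^Td\le0,\ \ell=0,\dots,m\}.$$

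We always suppose that the first-order condition $\Lambda^*\ne\emptyset$ holds. Define

$$\Xi(d):=\max_{\lambda\in\Lambda^*}\Big\{\lambda_0d^T\nabla^2f(x_0)d+\sum_{\ell=1}^m\lambda_\ell\xi_\ell(d)\Big\}.\tag{3.1}$$

The conditions to be checked are

(NC) $\Xi(d)\ge0$ for all $d\in C$,

(SC) $\Xi(d)>0$ for all $d\in C\setminus\{0\}$.

By [18, Theorem 4.1], under (A1)–(A5) condition (NC) is necessary for local optimality. Condition (SC) is equivalent to the *quadratic growth* property that, for some $c>0$ and all $x$ near $x_0$,

$$\psi(x):=\max\Big\{f(x)-f(x_0),\ \sup_{y\in Y(x)}g(x,y)\Big\}\ge c\|x-x_0\|^2.\tag{3.2}$$

If $\Lambda^*=\{\lambda\}$ is a singleton, we count the vanishing multipliers at both levels, including that of the objective:

$$r:=\sum_{\ell=1}^m|I_0^\ell|+|\{\ell\in\{0,\dots,m\}\mid\lambda_\ell=0\}|.$$

The *input* consists of the first and second derivatives of $f$ at $x_0$, and of $g$ and the active $h_i$ at the points $(x_0,y_\ell)$. These are rational, of total bit length $\beta$. The multipliers $\alpha_\ell$ can be found from them by linear programming. The assumptions are a promise: algorithms need not test them, and all instances constructed below satisfy them.

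The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the languages reducible in polynomial time to deciding sentences over the reals with the indicated quantifier blocks [20].

DEFINITION 3.1. A language $\mathcal L$ belongs to $\exists\mathbb R^{\rm NP}$ if there are $\mathcal A\in\exists\mathbb R$ and $\mathcal B\in{\rm coNP}$ such that $w\in\mathcal L$ exactly when $(w,z)\in\mathcal A\cap\mathcal B$ for some Boolean vector $z$ of a prescribed polynomial length. The complements of these languages form $\forall\mathbb R^{\rm NP}$.

This is $\exists\mathbb R$ with a Boolean NP oracle: $z$ lists the queries and answers, and $\mathcal B$ confirms the negative answers. It follows from the definition that $\Pi_2^p\cup\forall\mathbb R\subset\forall\mathbb R^{\rm NP}\subset\forall\exists\mathbb R$.

We use the following known facts. All polynomials in them have integer coefficients.

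(F1) For $\mathcal A\in\exists\mathbb R$ and a given word length, one can construct in polynomial time quadratic equations in $(a,v)$ that are solvable in $v$, for a Boolean word $a$, exactly when $a\in\mathcal A$. This is the real Cook–Levin theorem [3], see [20, Section 1].

(F2) Let $p$ be a polynomial of degree at most four. There is $\kappa$, polynomially bounded in its encoding length, with two properties [2, 9]. If $p$ has a real zero, it has one of norm at most $2^{2^\kappa}$. If $p>0$ on the cube $[-1,1]^\nu$, then $p\ge2^{-2^\kappa}$ there.

(F3) The sign vectors attained by $s$ polynomials of degree at most two in $\nu$ variables can be listed in time $s^{\nu+1}2^{O(\nu)}$, times a polynomial in the coefficient length [1, Chapter 13].

(F4) Under ETH, satisfiability of 3-CNF formulas with at most $s$ variables and $s$ clauses cannot be decided in time $2^{o(s)}$ [8].

(F5) For some constant $D$, it is $\forall\exists\mathbb R$-complete to decide sentences $\forall a\in[-1,1]^\nu\ \exists b\in[-1,1]^{\nu'}\colon p(a,b)>0$ with $\deg p\le D$ [20, Section 2.3].

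Finally, we recall the second setting of [18], in which $Y_0$ may be infinite.

(A6) At every $y\in Y_0$, the $y$-gradients of the active $h_i$ are linearly independent.

Write $\alpha(y)$ for the multiplier, and define $C$ using all $y\in Y_0$. The next three assumptions are imposed for every $d\in C$, at every maximizer $\bar y$ of $d^T\nabla_xL(x_0,y,\alpha(y))$ over $Y_0$.

(A7) Strict complementarity holds at $\bar y$.

(A8) Near $\bar y$, the set $Y_0$ is a smooth submanifold of the manifold $\Theta$ defined by the active constraints.

(A9) $\nabla^2_{yy}L$ is negative definite on the vectors tangent to $\Theta$ and normal to $Y_0$ at $\bar y$.

Given (A1), (A2), (A6)–(A9) and the first-order condition, [18, Theorem 4.2] shows that (3.2) is equivalent to:

(SC′) For every $d\in C\setminus\{0\}$ there are finitely many $y_\ell\in Y_0$ and a corresponding $\lambda\in\Lambda^*$ that make the expression in braces in (3.1) positive.

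Terms with $\lambda_\ell=0$ are omitted here. The remaining $y_\ell$ are automatically maximizers $\bar y$ as above.

## 4. Complexity of Second-Order Optimality Conditions

The lower bounds under (A1)–(A5) use standard semi-infinite problems in $(x,t)\in\mathbb R^n\times\mathbb R$:

$$\text{Minimize } t-Q(x)\ \text{ subject to }\ 2y^TBx-y^TMy-t\le0\ \text{ for all } y\in[0,1]^k.\tag{4.1}$$

Here $Q$ is a quadratic form, $M$ is strictly copositive, and the point under consideration is the origin. Put

$$\varphi(d):=\max_{\zeta\ge0}\{2\zeta^TBd-\zeta^TM\zeta\}.$$

PROPOSITION 4.1. *Problem* (4.1) *satisfies* (A1)–(A5) *with $m=1$, $\Lambda^*=\{(\frac12,\frac12)\}$ and $r=k$. Identifying $C=\mathbb R^n\times\{0\}$ with $\mathbb R^n$, we have $\Xi=\varphi-Q$. The origin is a local minimizer if and only if* (NC) *holds.*

*Proof.* Strict copositivity gives feasibility and $Y_0=\{0\}$. The $k$ constraints $-y_i\le0$ active there have independent gradients and zero multipliers. So (A5) is again strict copositivity. Moreover, $a_0=-a_1=(0,1)$ and $\xi_1=2\varphi$, which gives the stated formulas.

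The maximizers defining $\varphi(x)$ have norm $O(\|x\|)$. Thus, for small $x$, feasibility means $t\ge\varphi(x)$, and the least feasible objective value above $x$ is $\Xi(x)$. The last assertion follows because $\varphi$ and $\Xi$ are positively homogeneous of degree two. □

For the upper bounds, call $\theta=(\lambda,J_1,\dots,J_m)$ a *pattern* if $\lambda$ is a vertex of $\Lambda^*$ and each $J_\ell$ is regular for $\xi_\ell$. Put

$$K_\theta:=\bigcap_{\ell=1}^m K_{J_\ell},\qquad Q_\theta(d):=\lambda_0d^T\nabla^2f(x_0)d+\sum_{\ell=1}^m\lambda_\ell Q_{J_\ell}(d).$$

Patterns have polynomial length. They can be recognized, and $K_\theta$ and $Q_\theta$ computed, in polynomial time. By Proposition 2.1(i),

$$\Xi(d)=\max\{Q_\theta(d)\mid\theta\text{ a pattern},\ d\in K_\theta\}.\tag{4.2}$$

THEOREM 4.1. *Under* (A1)–(A5), *each of* (NC) *and* (SC) *is $\forall\mathbb R^{\rm NP}$-complete. More precisely:*

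(i) *The failure of each condition can be recognized in $\exists\mathbb R^{\rm NP}$.*

(ii) *For every $\mathcal L\in\exists\mathbb R^{\rm NP}$ there is a polynomial-time map from words $w$ to problems* (4.1), *with $M=I+A_\Gamma$ and $Q(x)=c\|x\|^2$, such that the origin is not a local minimizer if $w\in\mathcal L$, and* (SC) *holds if $w\notin\mathcal L$.*

*Proof.* (i) We separate the real and the Boolean quantifiers by locating a point in a hyperplane arrangement, an idea used for additive real machines in [5]. Put $X(d):=(d,dd^T)$, identify $Q_\theta$ with its matrix, and let

$$U_\theta:=\{(a,Z)\in\mathbb R^n\times\mathbb R^{n\times n}\mid a\in K_\theta,\ \langle Q_\theta,Z\rangle>0\}.$$

By (4.2), (SC) fails exactly when $X(d)\notin\bigcup_\theta U_\theta$ for some unit vector $d\in C$.

For a finite list $\mathcal V$ of points, let $\Delta(\mathcal V)$ be the set of their convex combinations with all weights positive. We claim that (SC) fails exactly when there is a rational list $\mathcal V$ of polynomial length such that

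(a) $X(d)\in\Delta(\mathcal V)$ for some unit vector $d\in C$, and

(b) $\Delta(\mathcal V)\cap U_\theta=\emptyset$ for every pattern $\theta$.

Clearly (a) and (b) imply failure. Conversely, let the unit vector $d$ witness failure. Let $\mathcal H$ consist of the linear functions defining the sets $U_\theta$, together with the functions $1\pm X_i$ for all coordinates $X_i$. Each member of $\mathcal H$ has polynomial length. Let $\Omega$ be the polytope on which each member is $\ge0$, $=0$ or $\le0$, according as it is positive, zero or negative at $X(d)$.

The vertices of $\Omega$ solve square linear systems taken from $\mathcal H$, so they have polynomial length. By Carathéodory's theorem, $X(d)\in\Delta(\mathcal V)$ for a list $\mathcal V$ of at most $n+n^2+1$ vertices. A member of $\mathcal H$ that is positive at $X(d)$ is nonnegative on $\mathcal V$ and positive at some point of $\mathcal V$. It is therefore positive on $\Delta(\mathcal V)$. Negative and zero signs are preserved in the same way. This proves (b), and hence the claim.

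Statement (a) is an existential sentence over the reals. Statement (b) is in coNP, since for a given $\theta$ the intersection can be tested by linear programming. For (NC), replace $>$ by $\ge$ in the definition of $U_\theta$.

(ii) Take $\mathcal A$ and $\mathcal B$ from Definition 3.1, and fix $w$. Steps 1 and 3 use the familiar device of repeated squaring (cf. [19]).

*Step 1: the real part.* By (F1), for Boolean $z$ the statement $(w,z)\in\mathcal A$ is equivalent to solvability of quadratic equations $\tilde p_j(z,v)=0$. Apply (F2) to their sum of squares. We may then require $\|v\|\le2^{2^\kappa}$, with $\kappa$ polynomially bounded and independent of $z$.

Introduce the equations $2\delta_0=1$, $\delta_{i+1}=\delta_i^2$ for $i<\kappa$, and $z'=\delta_\kappa z$. Replace $\tilde p_j$ by the quadratic form $\delta_\kappa^2\,\tilde p_j(z'/\delta_\kappa,v'/\delta_\kappa)$. With $u:=(\delta,z',v')$, we obtain polynomials $p_j$ of degree at most two such that, for Boolean $z$,

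$$(w,z)\in\mathcal A\iff\text{all } p_j(z,\cdot)\text{ have a common zero } u\in[-1,1]^\nu.$$

By (F2) again, there is a polynomially bounded $\kappa'$ such that, for Boolean $z$ and $u\in[-1,1]^\nu$,

$$\max_j|p_j(z,u)|\le2^{-2^{\kappa'}}\quad\Longrightarrow\quad(w,z)\in\mathcal A.\tag{4.3}$$

*Step 2: the Boolean part.* Construct a 3-CNF formula $F(z,b)$, with $\gamma$ clauses, such that $(w,z)\in\mathcal B$ exactly when $F(z,\cdot)$ is unsatisfiable. Let $\Gamma_0$ have one vertex for each occurrence of a literal. Two vertices are adjacent if they lie in the same clause or are complementary $b$-literals. Give a vertex $i$ the label $l_i(z):=z_j$ if it is the literal $z_j$, the label $1-z_j$ if it is $\neg z_j$, and the label $1$ if it is a $b$-literal. Put

$$\omega(z):=\max\Big\{\sum_{i\in T}l_i(z)^2\ \Big|\ T\text{ independent in }\Gamma_0\Big\}.$$

For Boolean $z$, we have $\omega(z)\le\gamma-1$ if $(w,z)\in\mathcal B$, and $\omega(z)=\gamma$ otherwise.

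*Step 3: combining the parts.* Take new variables $\varepsilon_0,\dots,\varepsilon_h$, and consider the functions

$$\begin{gathered}a^2-2\quad\text{for each coordinate } a\text{ of }(z,u,\varepsilon),\\ -\varepsilon_i,\qquad\varepsilon_0-\tfrac12,\qquad\varepsilon_{i+1}-\varepsilon_i^2,\\ \pm p_j(z,u)-\varepsilon_h,\qquad\pm(z_i^2-z_i)-\varepsilon_h,\qquad\pm u_i-1-\varepsilon_h,\qquad\omega(z)-\gamma+\tfrac12.\end{gathered}\tag{4.4}$$

If $w\in\mathcal L$, all of them are negative at a witness $(z,u)$, with $\varepsilon_0=\frac14$ and $\varepsilon_{i+1}=\varepsilon_i^2/2$.

Conversely, suppose that all of them are nonpositive. Then $0\le\varepsilon_h\le2^{-2^h}$. In the maximum norm, $(z,u)$ lies within $2\varepsilon_h$ of a point $(\bar z,\bar u)$ with $\bar z$ Boolean and $\bar u\in[-1,1]^\nu$. On the box of radius 2, the functions $p_j$ and $\omega$ have a Lipschitz constant of polynomial bit length. A sufficiently large, polynomially bounded $h$ therefore ensures that $(\bar z,\bar u)$ satisfies the premise of (4.3) and that $\omega(\bar z)<\gamma$. Hence $w\in\mathcal L$.

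*Step 4: realization by one graph.* Put $d:=(s,z,u,\varepsilon)$. Homogenize the functions (4.4) to degree two by means of $s$; the labels become $z_j$, $s-z_j$ and $s$. Let $\chi(d)$ be the maximum of the homogenized functions. If $d\ne0$ and $\chi(d)\le0$, then the functions $a^2-2s^2$ force $s\ne0$. By Step 3, $\chi$ takes a negative value if $w\in\mathcal L$, and is positive off the origin if $w\notin\mathcal L$.

Choose an integer $c$ such that adding $c\|d\|^2$ to each quadratic form that occurs, including $(\frac12-\gamma)s^2$, makes it diagonally dominant with positive diagonal. Such a form is a nonnegative rational combination of the squares $d_i^2$ and $(d_i\pm d_j)^2$. A coefficient $a/b=ab/b^2$ is a sum of polynomially many rational squares, by the binary expansion of $ab$. So, after adding $c\|d\|^2$, each homogenized function has the form

$$\max_{T\text{ independent}}\ \sum_{i\in T}l_i(d)^2\tag{4.5}$$

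with rational linear forms $l_i$. The graph is either edgeless or $\Gamma_0$ with isolated vertices added.

Take the disjoint union of these graphs, and join all pairs of vertices from different graphs. This represents $\chi+c\|\cdot\|^2$ in the form (4.5). Next replace each vertex $i$ by two nonadjacent copies with labels $l_i$ and $-l_i$, keeping copies of adjacent vertices adjacent. Let $\Gamma$ be the resulting graph, and let its labels be the rows of $B$. By (2.4), $\varphi=\chi+c\|\cdot\|^2$. Thus $\Xi=\chi$, and Proposition 4.1 completes the proof. □

*Remark 4.1.* If $\Gamma$ is a single edge, then $y^T(I+A_\Gamma)y=(y_1+y_2)^2$ is the form of [18, Example 5.1]. Thus passing from one edge to arbitrary graphs already produces the full complexity of (NC) and (SC).

We turn to running times, beginning with the upper bounds.

PROPOSITION 4.2. *Suppose that* (A1)–(A5) *hold and that $\Lambda^*$ is a singleton. Then* (NC) *and* (SC) *can be decided in time $2^{O(r^2)}\beta^{O(1)}$. If* (SSOSC) *also holds, they can be decided in* coNP, *and in time $2^{O(r)}\beta^{O(1)}$.*

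*Proof.* We first reduce the dimension. Let $V:=\{d\mid a_\ell^Td=0\text{ whenever }\lambda_\ell>0\}$. The cone $C$ is cut out of $V$ by the inequalities $a_\ell^Td\le0$ with $\lambda_\ell=0$. By Proposition 2.1(iii), we can compute a quadratic form $Q$ and a subspace $V_0\subset V$, of codimension at most $2r$ in $V$, such that $C$ and $\Xi-Q$ are invariant under translations by $V_0$. We have $V_0\subset C$ and $\Xi=Q$ on $V_0$. So both conditions fail unless $Q$ is positive semidefinite on $V_0$, which we now assume.

Choose a complement $V_1$ of $V_0$ in $V$. Let $U$ consist of the vectors of $V_0$ that are $Q$-orthogonal to $V_1$. It has codimension at most $2r$ in $V_0$. By semidefiniteness, $U$ has a $Q$-orthogonal complement $U'$ in $V_0$. With $V':=U'\oplus V_1$ we obtain

$$\dim V'\le4r,\qquad C=U+(C\cap V'),\qquad\Xi(u+d)=Q(u)+\Xi(d)\quad(u\in U,\ d\in V').$$

It therefore suffices to check the conditions on $C\cap V'$ and, for (SC), to test definiteness of $Q$ on $U$. All of this reduction takes polynomial time.

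There are at most $2^r$ patterns. By (4.2), the signs of $2^{O(r)}$ polynomials of degree at most two on $V'$ determine whether $d\in C\setminus\{0\}$, and also determine the sign of $\Xi(d)$. The first assertion follows from (F3).

Under (SSOSC), the cones $K_\theta^+:=\bigcap_\ell K_{J_\ell}^+$ cover $\mathbb R^n$, and $\Xi=Q_\theta$ on $K_\theta^+$. It thus suffices to minimize $Q_\theta$ over the intersection of $C\cap K_\theta^+$ with each facet of the coordinate cube $[-1,1]^{\dim V'}$ in $V'$. These are $2^{O(r)}$ polytopes, each with $O(r)$ inequalities. By the argument for Proposition 2.1(i), the minimum over a nonempty one is attained at the unique minimizer on an affine space given by some active set. Enumerating the active sets gives the time bound. Guessing a pattern, a facet and an active set certifies failure. □

*Remark 4.2.* The bounds under (SSOSC) are tight for a classical reason. With a finite index set, (1.1) includes the minimization of a quadratic form over $\mathbb R^r_+$. At the origin, (NC) and (SC) are then copositivity and strict copositivity. By [15], for an integer $\gamma\ge1$ the matrix $(\gamma-\frac12)(I+A_\Gamma)-\mathbf 1\mathbf 1^T$ is strictly copositive if $\Gamma$ has no independent set of size $\gamma$, and is not copositive otherwise. This gives coNP-hardness and, under ETH, excludes time $2^{o(r)}\beta^{O(1)}$ [8].

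To show that the exponent $r^2$ is necessary without (SSOSC), we encode a formula with $\nu^2$ variables in a lower level problem of dimension $O(\nu)$. Each real variable stores $\nu$ truth values, which are read by iterating a tent map, as in the depth lower bounds of [21]. Arranging the variables in a square is a device also used in parameterized complexity [17].

Consider a 3-CNF formula with variables $X_{ia}$ and clauses $F_{jl}$, where all four indices range over $\{1,\dots,\nu\}$. Repeated clauses and literals are allowed. Put $\mathcal T(u):=2|u|-1$. For $d=(s,x_1,\dots,x_\nu)$ with $s\ne0$, give the literal $X_{ia}$ the *value* $\mathcal T^{a-1}(x_i/|s|)$, and give $\neg X_{ia}$ the opposite value. Call $d$ *covered* if $s=0$, or if all literals of some clause have nonpositive values.

If the formula is unsatisfiable, every $d$ is covered: declare a variable true exactly when its value is positive, and take a violated clause. Conversely, every pattern of nonzero signs is attained by some orbit $u_a=\mathcal T^{a-1}(u_1)$, $a=1,\dots,\nu$. Indeed, start from $u_\nu=\pm\frac12$ and put $u_a=\pm(1+u_{a+1})/2$. Hence a satisfiable formula has an uncovered vector

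$$d^*=(1,x),\qquad x\in 2^{-\nu}\mathbb Z^\nu\cap[-1,1]^\nu.\tag{4.6}$$

PROPOSITION 4.3. *From the formula one can construct in polynomial time a graph $\Gamma$ with $65\nu-1$ vertices and integer matrices $N$ and $P$ such that the system*

$$N\zeta=Pd,\qquad\zeta\in W_\Gamma,\tag{4.7}$$

*is solvable exactly when $d$ is covered. For $d=0$ its only solution is $\zeta=0$.*

*Proof.* We introduce the nonnegative unknowns in blocks. Unknowns joined by an edge are called *exclusive*. An *expression* is a linear form in $d$ and the unknowns introduced so far. There are three kinds of blocks.

(a) *Absolute value.* For an expression $u$, take two exclusive unknowns with $u^+-u^-=u$. The expression $u^++u^-$ then equals $|u|$. Our first block produces $\bar s:=|s|$.

(b) *Selector.* Take mutually exclusive unknowns $\sigma_1,\dots,\sigma_h$ with sum $\bar s$. If $\bar s>0$, exactly one $\sigma_i$ is nonzero, and it equals $\bar s$. We say that $\sigma$ *points at* $i$.

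(c) *Selection.* Let $\sigma$ be a selector and $u_1,\dots,u_h$ expressions. For each $i$, take four mutually exclusive unknowns with

$$p_i-p_i'+q_i-q_i'=u_i.$$

Make $q_i,q_i'$ exclusive with $\sigma_i$, and make $p_i,p_i'$ exclusive with every $\sigma_j$, $j\ne i$. The output is the expression $\sigma[u_1,\dots,u_h]:=\sum_i(p_i-p_i')$. If $\sigma$ points at $i$, the block has a unique solution, and its output is $u_i$. If $\sigma=0$, it has a solution with output $0$.

Take selectors $\sigma$ and $\tau$ of length $\nu$. By pointing at $j$ and $l$, they choose the clause $F_{jl}$. We carry out the following construction once for each of the three positions in a clause.

Represent $X_{ia}$ by the pair $(i,a)$, and $\neg X_{ia}$ by $(i,\nu+a)$. If the literal of $F_{jl}$ in the current position is represented by $(i,b)$, put $c_{jl}:=2\nu i+b$. Take new selectors $\rho$ and $\pi$, of lengths $\nu$ and $2\nu$, and impose

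$$2\nu\sum_i i\rho_i+\sum_b b\pi_b=\tau\Big[\sum_jc_{j1}\sigma_j,\ \dots,\ \sum_jc_{j\nu}\sigma_j\Big].\tag{4.8}$$

Form the expressions $u_1:=\rho[x_1,\dots,x_\nu]$ and $u_{a+1}:=2|u_a|-\bar s$ for $a<\nu$. With one slack unknown, impose

$$\pi[u_1,\dots,u_\nu,-u_1,\dots,-u_\nu]\le0.\tag{4.9}$$

Suppose that $s\ne0$. The right side of (4.8) is $\bar sc_{jl}$. So (4.8) holds exactly when $\rho$ and $\pi$ point at the pair representing the literal. The left side of (4.9) is then $\bar s$ times the value of that literal. Thus the whole system is solvable exactly when $d$ is covered.

If $s=0$, all selectors vanish, and choosing all outputs to be zero solves the system. If $d=0$, induction over the blocks shows that every block has zero inputs. Its equations and exclusions then force its unknowns to vanish, and the slack unknowns vanish too.

Each position uses $3\nu$ unknowns for selectors, $16\nu$ for selections, $2(\nu-1)$ for absolute values, and one slack. The total is $2+2\nu+3(21\nu-1)=65\nu-1$. □

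THEOREM 4.2. *Consider problems satisfying* (A1)–(A5) *for which $\Lambda^*$ is a singleton.*

(i) *Conditions* (NC) *and* (SC) *can be decided in time $2^{O(r^2)}\beta^{O(1)}$.*

(ii) *Under ETH, neither can be decided in time $2^{o(r^2)}\beta^{O(1)}$. Indeed, no algorithm with this running time distinguishes the problems* (4.1) *satisfying* (SC) *from those in which the origin is not a local minimizer.*

*Proof.* Part (i) is contained in Proposition 4.2. For (ii), pad a formula with at most $\nu^2$ variables and at most $\nu^2$ clauses to the form above, and apply Proposition 4.3. Take $K$ as in Proposition 2.2. For a number $\delta>0$ to be fixed, put

$$M:=N^TN+KA_\Gamma,\qquad B:=N^TP,\qquad Q(d):=\|Pd\|^2-\delta\|d\|^2.$$

By Propositions 2.2 and 4.1, this defines a problem (4.1) with $r=65\nu-1$ and

$$\Xi(d)=\delta\|d\|^2-\operatorname{dist}(Pd,NW_\Gamma)^2.\tag{4.10}$$

If the formula is unsatisfiable, the distance vanishes identically, and (SC) holds.

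If it is satisfiable, take an uncovered $d^*$ as in (4.6). The set $NW_\Gamma$ is a finite union of polyhedral cones, so it is closed, and the distance at $d^*$ is positive. Its square is $\|Pd^*\|^2-\varphi(d^*)$. By Proposition 2.1(i), this is a rational number whose length is at most $p(\nu)$, for a polynomial $p$ independent of the formula and of $d^*$. It is therefore at least $2^{-p(\nu)}$. With $\delta:=2^{-p(\nu)}/(\nu+2)$ we get $\Xi(d^*)<0$, so the origin is not a local minimizer.

The problem is constructed in time polynomial in $\nu$. An algorithm as in (ii) would decide satisfiability in time $2^{o(\nu^2)}$, contrary to (F4). □

*Remark 4.3.* Consider any criterion that accepts all points with quadratic growth and rejects all points violating (NC). This includes every sufficient optimality condition at least as weak as (SC), every necessary condition at least as strong as (NC), and local optimality itself. Theorems 4.1(ii) and 4.2(ii) apply to each such criterion. In particular, unless NP = coNP, none of them can be translated in polynomial time into a copositivity test.

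We finish with the second setting of [18]. Here the input consists of a rational point $x_0$ and of the functions $f$, $g$, $h_i$, given as rational polynomials.

THEOREM 4.3. *Fix a degree bound of at least $D+4$, with $D$ from* (F5). *For polynomial data within this bound that satisfy* (A1), (A2), (A6)–(A9) *and the first-order condition, deciding* (SC′) *is $\forall\exists\mathbb R$-complete.*

*Proof.* The statement $d\notin C$ is existential: either $a_0^Td>0$, or some $y\in Y_0$ with multiplier $\alpha$ has $d^T\nabla_xL(x_0,y,\alpha)>0$. By Carathéodory's theorem in $\mathbb R^{n+1}$, at most $n+2$ points $y_\ell$ are needed in (SC′). The strict inequality there is an existential statement in the $y_\ell$, $\alpha_\ell$, $\lambda$ and feasible vectors $\zeta_\ell$ of (2.1). So (SC′) is a $\forall\exists$ sentence of polynomial length.

For hardness, write the polynomial in (F5) as $p(a,b)=\sum_{|\mu|\le D}p_\mu(b)a^\mu$. Take one variable $x_\mu$ for each multi-index with $|\mu|\le D$, and write $s$ for the variable with $\mu=0$. Let $q_1,\dots,q_h$ be the quadratic forms

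$$x_\mu^2-s^2\quad(|\mu|\le D),\qquad\pm(sx_{\mu+e_i}-x_\mu x_{e_i})\quad(|\mu|<D).$$

They are all nonpositive at $x\ne0$ exactly when $s\ne0$ and $x_\mu=sa^\mu$ for some $a\in[-1,1]^\nu$ and all $\mu$. At such $x$, the form $q_0(x,b):=s\sum_\mu p_\mu(b)x_\mu$ equals $s^2p(a,b)$.

Minimize $t$ subject to $\sum_{j=0}^hu_j^2q_j-t\le0$ for all $(u,u',b,b')$ in the torus

$$Y:=\{u_j^2+u_j'^2=1,\ \ b_i^2+b_i'^2=1\ \text{ for all } i,j\}.$$

At the origin $Y_0=Y$. Assumptions (A6) and (A8) hold, while (A7) and (A9) are vacuous. The first-order condition holds with $\lambda=(\frac12,\frac12)$ for any single index. We have $\psi(x,t)=\max\{t,\chi(x)-t\}$, where

$$\chi(x):=\max\Big\{0,\max_{b\in[-1,1]^{\nu'}}q_0(x,b)\Big\}+\sum_{j=1}^h\max\{0,q_j(x)\}.$$

The function $\chi$ is continuous, nonnegative and homogeneous of degree two. Since $\psi\ge\max\{|t|,\chi/2\}$ and $\psi(x,0)=\chi(x)$, quadratic growth holds exactly when $\chi>0$ off the origin. This is equivalent to the sentence in (F5). □

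## 5. Examples

Our two examples show unconditional differences between (A5) and (SSOSC). The first is the geometric counterpart of Theorem 4.2.

EXAMPLE 5.1. Use the construction of Theorem 4.2 with the $\nu^2$ clauses $X_{ia}\vee X_{ia}\vee\neg X_{ia}$, and with $\delta=0$. By (4.10), $\Xi(d)<0$ exactly when $s\ne0$ and no variable $X_{ia}$ has value zero. Fixing the sign of $s$ and the signs of these $\nu^2$ values defines a nonempty open convex cone. So $\{\Xi<0\}$ is a disjoint union of $2^{\nu^2+1}$ such cones.

For small $\epsilon>0$, the feasible points of (4.1) with $\|x\|<\epsilon$ and negative objective value form the set

$$\{(x,t)\mid\|x\|<\epsilon,\ \varphi(x)\le t<Q(x)\}.\tag{5.1}$$

It has exactly $2^{\nu^2+1}=2^{\Omega(r^2)}$ connected components, although both levels have dimension $O(r)$.

Suppose that, over $\|x\|<\epsilon$, the feasible set is the projection of a set given by quadratic equations and weak inequalities. Let $h$ be the total number of variables and inequalities. Adding slack variables exhibits (5.1) as the projection of a set given by quadratic equations in at most $h+4$ variables. Such a set has at most $3^{h+4}$ components [14]. Hence $h=\Omega(r^2)$. In contrast, for a problem (4.1) of the same dimensions with $M$ positive definite, the lower level KKT system gives such a description with $h=O(r)$.

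EXAMPLE 5.2. Apply Step 4 of the proof of Theorem 4.1(ii) to the functions

$$-\varepsilon_i\quad(0\le i\le h),\qquad\varepsilon_0-\tfrac12,\qquad\varepsilon_{i+1}-\varepsilon_i^2\quad(0\le i<h).$$

This gives a problem (4.1), of length polynomial in $h$, with

$$\Xi(s,\varepsilon)=\max_i\big\{-s\varepsilon_i,\ \ s\varepsilon_0-\tfrac12s^2,\ \ s\varepsilon_{i+1}-\varepsilon_i^2\big\}.$$

This function is negative for $s=1$, $\varepsilon_0=\frac14$ and $\varepsilon_{i+1}=\varepsilon_i^2/2$, so the origin is not a local minimizer. However, $\Xi(s,\varepsilon)<0$ forces $0<\varepsilon_h/s<2^{-2^h}$. Every rational direction violating (NC) therefore has $\Omega(2^h)$ bits. Under (SSOSC) and with $\Lambda^*$ a singleton, the proof of Proposition 4.2 supplies a violating direction of polynomial length whenever (NC) fails.
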